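\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Exact Entanglement Exponent of the Quantum Volunteer's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the cost-sharing Volunteer's Dilemma with $n$ players, the best fair payoff is $2-1/n$, while the classical symmetric equilibrium pays about $1.43$ for large $n$. For even $n$ and two-parameter strategies, Hebdon and Koh reach the optimum with a state of geometric entanglement about $1/(4n)$. We determine how much entanglement is needed, as $n\to\infty$, when the Eisert--Wilkens--Lewenstein gate is any unitary that commutes with the classical moves and the players may use arbitrary channels. Fix a bound $\gamma>0$ on the entangling strength of the gate and a dephasing visibility $v>0$, and require the noisy protocol to reproduce the classical game up to exponentially small error. The threshold is then $2^{-nR+o(n)}$, where $R=1-h\bigl(\frac{1+v\sin\gamma}{2}\bigr)$ and $h$ is the binary entropy. Above it, some gate has a symmetric unitary equilibrium whose payoff is exponentially close to optimal, and exactly optimal without noise. Below it, every equilibrium of every such gate leaves some player with at most the classical payoff, up to $o(1)$. With no noise and no bound on the strength, the threshold for an asymptotically optimal fair payoff is $(4+o(1))2^{-n}$.
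\end{abstract}

\maketitle

\section{Introduction}

Entanglement is usually regarded as the resource behind strategic advantage in quantum games. In the framework of Eisert, Wilkens, and Lewenstein (EWL)~\cite{EWL}, a referee applies an entangling gate, each player acts on one qubit, and the referee undoes the gate and measures. Benjamin and Hayden extended the scheme to many players and arbitrary local operations~\cite{BH}. \"Ozdemir, Shimamura, and Imoto identified the pure states for which such a scheme contains the classical game~\cite{OSI}.

How much entanglement does an advantage require? Du \emph{et al.}\ found thresholds along a one-parameter family of gates~\cite{Du}. However, equilibria in restricted strategy sets can disappear when the restriction is lifted~\cite{BHc}, and Flitney and Hollenberg showed that the thresholds depend on the restriction~\cite{FH}. Two-player quantum effects are also known for separable inputs, when the input is chosen independently of the measurement~\cite{NT,ML}.

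The Volunteer's Dilemma~\cite{Diekmann}, in the cost-sharing form of Weesie and Franzen~\cite{WF}, poses this question for large groups. Under classical symmetric play, nobody volunteers with probability tending to about $0.28$. Koh, Kumar, and Goh removed this failure using a GHZ state and two-parameter strategies, for $n\le9$ and for even $n$~\cite{KKG}, and their game has been run on hardware~\cite{Agreda}. Hebdon and Koh then showed that the equilibrium for even $n$ persists for the gate $\exp(-\ii\gamma Y^{\otimes n}/2)$ exactly when $\sin\gamma\ge n^{-1/2}$~\cite{HK}. They left open other equilibria, other input states, and decoherence.

Here we find the threshold over all EWL gates and all equilibria, with unrestricted strategies and local dephasing. The parameter $\gamma$ of Ref.~\cite{HK} measures two things at once: the entanglement of the shared state, and the entanglement that the gate could create from its most favorable input. We separate the two and obtain the exact exponential trade-off between them. For any fixed positive gate strength and large $n$, the shared state and every measurement vector can be exponentially close to product states. The scale $n^{-1/2}$ reappears as a lower bound on the strength of any gate that attains the fair optimum without noise.

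Section~\ref{sec:game} defines the game, and Sec.~\ref{sec:results} states the results. Section~\ref{sec:upper} constructs the equilibria, and Sec.~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:ends} treats unrestricted and very weak gates, and Sec.~\ref{sec:concl} concludes.

\section{Game-Theoretic Formulation}\label{sec:game}

\subsection{The Classical Game}

An outcome is a string $x\in\{0,1\}^n$, where $x_i=1$ means that player $i$ volunteers. Player $i$ receives $2-\ell_i(x)$, where the \emph{loss} is
\begin{equation}
\ell_i(x)=\frac{x_i}{\wt(x)}\quad(x\ne0^n),\qquad \ell_i(0^n)=2,
\end{equation}
and $\wt$ is the Hamming weight. The losses sum to $1$ unless $x=0^n$, an outcome that we call \emph{failure}. A permutation-invariant distribution therefore pays each player $(2-\frac1n)(1-\Pr[\text{failure}])$, and the common payoff $2-\frac1n$ is Pareto optimal. The payoff of the classical symmetric equilibrium tends to~\cite{WF,KKG}
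\begin{equation}
V_{\rm cl}=2(1-\ee^{-\omega})\approx1.43,\qquad \ee^{\omega}=1+2\omega,\quad\omega>0 .
\end{equation}

\subsection{The Quantum Game}\label{sec:qgame}

The classical moves are $I$ (abstain) and the Pauli matrix $X$ (volunteer). Following Ref.~\cite{BH}, an \emph{entangler} is an $n$-qubit unitary $J$ that commutes with every $X_j$. Equivalently,
\begin{equation}
J=\sum_{y\in\{\pm1\}^n}J(y)\proj y,\qquad |J(y)|=1,
\end{equation}
in the basis built from $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Up to local unitaries, the states $\ket\psi=J\ket{0^n}$ are exactly the pure states from which a referee can recover all classical moves~\cite{OSI}.

Let $\cN$ be dephasing with visibility $v\in(0,1]$. It maps a Bloch vector $(m_X,m_Y,m_Z)$ to $(vm_X,vm_Y,m_Z)$, so $v=1$ is the noiseless case. Each qubit is dephased on its way to the player and on its way back. Player $i$ chooses any qubit channel $\Lambda_i$, and $x$ is obtained by measuring
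\begin{equation}
J^\dagger\Bigl[\Bigl(\bigotimes_{i=1}^n\cN\circ\Lambda_i\circ\cN\Bigr)(\proj\psi)\Bigr]J
\end{equation}
in the computational basis. A profile is a \emph{Nash equilibrium} if no player can lower their expected loss by switching to another channel. We write $P_i=\proj1_i$ and $L_i=\sum_x\ell_i(x)\proj x$.

References~\cite{KKG,HK} use $Y$ as the flip and complement the measured bits. To pass to their convention, conjugate each qubit by $\mathrm{diag}(1,\ii)$ and append a flip to every move. Their two-parameter strategies are the elements of $SU(2)$ with no $X$ component. Suppose that $v=1$, and let $O=\ee^{\ii\chi Y}$ in their convention. Replacing $J$ by $JO^{\otimes n}$ and conjugating all strategies by $O$ changes no payoff, and a suitable $\chi$ removes the $X$ component of any given $U\in SU(2)$. Thus every noiseless symmetric unitary equilibrium can be placed in the two-parameter family by a local change of the entangler.

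\subsection{Key Definitions}

We measure the shared state by its geometric entanglement~\cite{WG},
\begin{equation}
E(J)=1-\max_{\varphi\ \text{product}}|\langle\varphi|\psi\rangle|^2 .
\end{equation}
Every measurement vector $J\ket x$ differs from $\ket\psi$ by local flips, so it has the same entanglement.

For each $i$, write $J^\dagger=\proj+_i\otimes K_{i,+}+\proj-_i\otimes K_{i,-}$. The \emph{strength} $\gamma(J)\in[0,\frac\pi2]$ is defined by
\begin{equation}\label{eq:strength}
\cos\gamma(J)=\min_{i,\sigma}\bigl|\Tr(\sigma K_{i,+}^\dagger K_{i,-})\bigr|,
\end{equation}
where $\sigma$ ranges over states of the other $n-1$ qubits. In other words, $\sin\gamma(J)$ is the largest concurrence that $J$ can create between one qubit and the rest, starting from a pure state that is a product across that cut. Multiplying $J$ by a product entangler changes neither $E$ nor the strength. The gate of Ref.~\cite{HK} has strength $\gamma$ and $E=\sin^2(\gamma/2)$, which is about $1/(4n)$ at their threshold.

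We call $J$ \emph{$(\gamma,\epsilon)$-weak} if $\gamma(J)\le\gamma$, $E(J)\le\epsilon$, and each profile of classical moves yields its intended outcome with probability at least $1-\epsilon$. The last condition is automatic when $v=1$. When $v<1$, it prevents a local rotation from turning dephasing into bit flips, which would change the classical game.

With $h$ the binary entropy in bits, put
\begin{equation}
D(a)=1-h\Bigl(\frac{1+a}2\Bigr)=\frac1{\ln2}\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)},\qquad |a|\le1 .
\end{equation}
This function is even, increases on $[0,1]$, and satisfies $D(a)\le a^2$. The \emph{tilt} of a qubit state is $m_X$, and its \emph{transverse length} is $(m_Y^2+m_Z^2)^{1/2}$. A quantity is \emph{negligible}, written $\negl$, if its size is at most $\ee^{-cn}$ for some $c>0$ and all large $n$. All asymptotic estimates depend only on the parameters declared fixed. In particular, they are uniform over entanglers, equilibria, and players.

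\section{Entanglement Thresholds}\label{sec:results}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,\frac\pi2]$, $v\in(0,1]$, and $r>0$.

\emph{(a)} Suppose that $r<D(v\sin\gamma)$. For all large $n$, there are a permutation-invariant $(\gamma,2^{-rn})$-weak entangler and a unitary $U$ such that $(U,\dots,U)$ is a Nash equilibrium paying each player $2-\frac1n-\negl$. If $v=1$, the payoff can be made exactly $2-\frac1n$, with $U$ in the two-parameter family of Refs.~\cite{KKG,HK}.

\emph{(b)} Suppose that $r>D(v\sin\gamma)$. For every $(\gamma,2^{-rn})$-weak entangler and every Nash equilibrium, the outcome distribution is negligibly close in total variation to that of a classical mixed profile in which every deviation gains at most a negligible amount. Moreover, some player receives at most $V_{\rm cl}+o(1)$.
\end{theorem}

Part (b) assumes no symmetry of the entangler or the equilibrium. The states in part (a) have fidelity at most $\frac12+\negl$ with any GHZ state. The fidelity threshold $\frac12(1+n^{-1/2})$ of Ref.~\cite{HK} therefore does not extend to general EWL input states. Their fidelity $\frac12(1+\sin\gamma)$ does reappear, as the argument of $h$ in the noiseless exponent.

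The choice $\gamma=\frac\pi2$ places no restriction on the strength. In that case, and without noise, we can also find the leading constant.

\begin{theorem}\label{thm:four}
Let $v=1$.

\emph{(a)} For every $n\ge2$, the entangler $I-2\proj+^{\otimes n}$ has $E\le4\cdot2^{-n}$ and a symmetric Nash equilibrium, in channels, paying $(2-\frac1n)(1-2^{-n})$.

\emph{(b)} Fix $C<4$. The conclusions of Theorem~\ref{thm:main}(b) hold for all entanglers with $E\le C2^{-n}$.
\end{theorem}

The strength, by contrast, cannot be exponentially small.

\begin{theorem}\label{thm:gate}
Let $v=1$ and $n\ge2$. Suppose that a profile pays every player $2-\frac1n$ and that no player gains by switching to the classical move ``abstain.'' Then $\gamma(J)>1/(10\sqrt n)$.
\end{theorem}

The equilibria of Ref.~\cite{HK} show that Theorem~\ref{thm:gate} is tight up to a constant factor for even $n$.

\subsection{Auxiliary Lemmas}

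The lower bounds use five lemmas, which are proved in the Appendix. Let $T=\sum_jZ_j$. For a product state $\rho=\bigotimes_j\rho_j$, let $a_j$ and $s_j$ be the tilt and transverse length of $\rho_j$, and let $\rho_{-i}=\bigotimes_{j\ne i}\rho_j$.

\begin{lemma}\label{lem:product}
If $E(J)$ is negligible, there is an entangler $J_0$ that is a tensor product of one-qubit gates and satisfies
\[
\sum_y|J(y)-J_0(y)|^2\le(1+o(1))\,2^nE(J).
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
For every entangler $J$, product state $\rho$, and $c>0$, measuring $T$ on $J^\dagger\rho J$ gives $|T|\ge\sum_js_j+cn$ with probability at most $2\ee^{-c^2n/2}$.
\end{lemma}

The next lemma adapts to entanglers the classical principle that few of many independent players can be influential~\cite{AS}.

\begin{lemma}\label{lem:influence}
Fix a continuous function $g:[-1,1]\to\mathbb R$. For an entangler $J$ and a product state $\rho$, define $\partial_iO=\frac12\Tr[O\,J^\dagger(X_i\otimes\rho_{-i})J]$. Then
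\[
\frac1n\sum_i(1-a_i^2)\bigl(\partial_i\,g(T/n)\bigr)^2=o(1).
\]
\end{lemma}

\begin{lemma}\label{lem:concave}
The function $\phi(s)=D(v\sqrt{1-s^2})$ is decreasing and concave on $[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:classical}
If every deviation from a classical mixed profile gains at most a negligible amount, then some player receives at most $V_{\rm cl}+o(1)$.
\end{lemma}

\section{Symmetric Nash Equilibria Above the Threshold}\label{sec:upper}

We prove Theorem~\ref{thm:main}(a), beginning with the idea. Let $F=X^{\otimes n}$ and $p_0=\cos^2(\beta/2)$. Apart from interference, the gate $\ee^{\ii\beta F/2}$ reverses all decisions with probability $1-p_0$. If the others volunteer with probability $p_0$, then volunteering costs a player about $p_0/(np_0)$, and abstaining costs about $(1-p_0)/(n(1-p_0))$. The player is indifferent, so a small incentive is enough to make them tilt their qubit along $X$. The tilted qubits occupy a part of the $X$ basis that $\ket{0^n}$ almost never visits, and the gate needs to act only there. Two further corrections make the equilibrium exact and cancel the failure amplitude.

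\subsection{The Entangler and the Strategy}

Fix $\beta\in(0,\gamma)$ and constants $b_0,b_1$ with
\[
\frac{v\sin\beta}{\sqrt2}<b_1<b_0<v\sin\beta,\qquad D(b_0)>r .
\]
Set
\begin{equation}
\delta=2^{-nD(b_0)/2},\qquad\eta=n^2\delta,\qquad\varepsilon=n^{-4}.
\end{equation}
The strategy is $U=\ee^{-\ii\alpha Z/2}\ee^{-\ii\vartheta Y/2}\ee^{-\ii\tau Z/2}$, with angles in the box
\begin{equation}\label{eq:box}
|\vartheta-(\pi-\beta)|\le d,\qquad|\alpha|\le d,\qquad|\tau+\tfrac\pi4|\le d .
\end{equation}
We fix $d>0$ so small that, throughout the box,
\begin{equation}\label{eq:margins}
\tfrac\pi2<\vartheta<\pi,\qquad v\sin\vartheta\cos\alpha>b_0,\qquad v\sin\vartheta\cos\tau<b_1,\qquad\sin2\tau<0 .
\end{equation}
All estimates below are uniform over the box.

Write $\ket{t_0}=U\ket0$, $\ket{t_1}=U\ket1$, $\ket{\mathbf t}=\ket{t_0}^{\otimes n}$, and $\ket{\mathbf u}=(U^\dagger\ket0)^{\otimes n}$. The Bloch vector of $\ket{t_0}$ is
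\[
m=(\sin\vartheta\cos\alpha,\ \sin\vartheta\sin\alpha,\ \cos\vartheta),
\]
and its volunteering probability is $p=\sin^2(\vartheta/2)\in(\frac12,1)$. The Bloch vector of $U^\dagger\ket0$ is $(-\sin\vartheta\cos\tau,\ \sin\vartheta\sin\tau,\ \cos\vartheta)$.

Let $S=\sum_jX_j$ and $W=\sum_{j<k}X_jX_k$. Let $\Pi$ project onto $S\ge b_0n$, and let $\Pi'$ project onto $|S|\le b_1n$. The entangler is
\begin{equation}\label{eq:J}
J=\exp\bigl[\ii(\Pi F\Theta+\eta W+H_\zeta)\bigr],\qquad\Theta=\tfrac\beta2I-\varepsilon S,
\end{equation}
where $H_\zeta$ is diagonal in the $X$ basis with entries
\[
H_\zeta(y)=2\delta\,2^{n/2}\,\mathrm{Re}\bigl(\zeta\bra y\Pi'\ket{\mathbf u}\bigr).
\]
If $v<1$, we set $\zeta=0$. If $v=1$, we add $\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta\in[-6,6]$ to the box as two more coordinates. The entangler is permutation invariant and depends continuously on the point of the box.

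We first check that $J$ is always $(\gamma,2^{-rn})$-weak. An i.i.d.\ law gives a string $y$ with empirical mean $a$ probability at most $2^{-n+nD(a)}$. Hence $\|H_\zeta\|\le2|\zeta|\,\delta\,2^{nD(b_1)/2}=\negl$. The exponent in Eq.~\eqref{eq:J} thus has norm at most $\frac\beta2+o(1)\le\frac\gamma2$. Every eigenvalue of $K_{i,+}^\dagger K_{i,-}$ then has real part at least $\cos\gamma$, so $\gamma(J)\le\gamma$.

The Chernoff bound gives $\|\Pi\ket{0^n}\|\le\delta$. Also, with a bar denoting complex conjugation,
\begin{equation}\label{eq:Hzeta}
H_\zeta\ket{0^n}=\delta\,\Pi'\bigl(\zeta\ket{\mathbf u}+\bar\zeta\ket{\bar{\mathbf u}}\bigr).
\end{equation}
The three terms in the exponent commute, and the last two have negligible norm. Therefore
\begin{equation}\label{eq:Delta}
\ket\Delta:=\ket\psi-\ket{0^n}=\ket{\Delta_1}+\ii\eta W\ket{0^n}+\ii H_\zeta\ket{0^n}+o(\delta),\qquad\|\Delta_1\|\le2\delta,
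\end{equation}
where $\ket{\Delta_1}=(\ee^{\ii\Pi F\Theta}-I)\ket{0^n}$. In particular, $\|\Delta\|=O(n^3\delta)$, and $E(J)\le\|\Delta\|^2$. The error probability for classical moves is an average of terms $1-|\bra\psi Z'\ket\psi|^2\le4\|\Delta\|^2$, where $Z'$ is a product of some of the $Z_j$. Since $D(b_0)>r$, both quantities are at most $2^{-rn}$ for large $n$.

\subsection{Payoff for the Strategy Profile}

By Eq.~\eqref{eq:Delta}, the state just after the players act is
\begin{equation}\label{eq:Phi}
\Phi=\proj{\mathbf t}+\ii\eta v^2\bigl(\ket{\mathbf w}\bra{\mathbf t}-\ket{\mathbf t}\bra{\mathbf w}\bigr)+O(\delta)
=\proj{\mathbf t}+O(n^3\delta)
\end{equation}
in trace norm, where $\ket{\mathbf w}=U^{\otimes n}W\ket{0^n}$. The factor $v^2$ appears because $W\ket{0^n}$ is a sum of strings of weight two. The failure probability is $(1-p)^n+O(n^3\delta)=\negl$.

When $v=1$, we need a finer estimate of the failure amplitude
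\[
\mathcal A=\bra\psi U^{\otimes n}\ket\psi=\langle0^n|\mathbf t\rangle+\langle\mathbf u|\Delta\rangle+\langle\Delta|\mathbf t\rangle+O(\|\Delta\|^2).
\]
The first term has modulus $(1-p)^{n/2}\le2^{-n/2}\le\delta$. The two terms containing $\Delta_1$ contribute at most $4\delta$. The terms containing $W$ are $O(\eta n^2(1-p)^{n/2})=o(\delta)$.

By Eq.~\eqref{eq:margins} and Hoeffding's inequality, $\Pi'\ket{\mathbf u}=\ket{\mathbf u}+\negl$ and $\Pi'\ket{\mathbf t}=\negl$. Moreover, $|\langle\mathbf u|\bar{\mathbf u}\rangle|^2=(1-\sin^2\vartheta\sin^2\tau)^n=\negl$. By Eq.~\eqref{eq:Hzeta}, the terms containing $H_\zeta$ therefore contribute $\ii\delta\zeta+o(\delta)$. Hence
\begin{equation}\label{eq:amp}
\Bigl|\frac{\mathcal A}{\ii\delta}-\zeta\Bigr|\le5+o(1).
\end{equation}

\subsection{Incentives of a Deviating Player}

By symmetry, it suffices to consider player 1. Let $G=\cN^{\otimes n}(JL_1J^\dagger)$, so that $0\le G\le2I$ and the player's loss is $\Tr(G\Phi)$. For an operator $B$ of bounded norm on qubits 1 and 2,
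\begin{equation}\label{eq:test}
\Tr\bigl[G\,(B\otimes\proj{t_0}^{\otimes(n-2)})\bigr]
=\Tr\bigl[JL_1J^\dagger\,(\cN^{\otimes2}(B)\otimes\sigma^{\otimes(n-2)})\bigr],
\end{equation}
where $\sigma=\cN(\proj{t_0})$. We simplify $JL_1J^\dagger$ inside this trace in three steps.

First, $\sigma$ has tilt greater than $b_0$, so $\Tr[(I-\Pi)(I\otimes\sigma^{\otimes(n-2)})]=\negl$. By the Cauchy--Schwarz inequality, we may replace $J$ by $\ee^{\ii F\Theta}=\cos\Theta+\ii F\sin\Theta$ with negligible error. We expand this to first order in $\varepsilon$, with error $O(\varepsilon^2n^2)=O(n^{-6})$.

Second, consider the terms that contain exactly one factor $F$. They form a sum of $O(n)$ operators, each a bounded diagonal matrix times a product of at least $n-1$ distinct $X_j$. Since $2|\bra0\sigma\ket1|\le\sin\vartheta<1$, each contributes $O(\sin^{n}\vartheta)$, which is negligible.

Third, the part $2\proj{0^n}$ of $L_1$ contributes $O(p^n+(1-p)^n)$ to the remaining terms, which is also negligible.

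Thus, up to $O(n^{-6})$, we may replace $JL_1J^\dagger$ in Eq.~\eqref{eq:test} by
\begin{equation}\label{eq:eff}
p_0L+(1-p_0)\tilde L+\frac{\varepsilon\sin\beta}2\{S,L-\tilde L\},\qquad
L=P_1\otimes\frac1{1+N},\quad\tilde L=(I-P_1)\otimes\frac1{n-N},
\end{equation}
where $N=\sum_{j\ge2}P_j$ and the braces denote the anticommutator.

Let $\Sigma=(X,Y,Z)$, and define the one-qubit operator
\[
M=\bra{t_0}^{\otimes(n-1)}G\ket{t_0}^{\otimes(n-1)}=\mu_0I+\mu\cdot\Sigma .
\]
For $N$ binomial with parameters $(n-1,p)$, the means of $1/(1+N)$ and $1/(n-N)$ are $1/(np)$ and $1/(n(1-p))$, up to negligible errors. Since $\{X,P\}=\{X,I-P\}=X$, the operator~\eqref{eq:eff} has no $Y_1$ component, and its $X_1$ component comes only from the term $X_1$ of $S$. Hence
\begin{equation}\label{eq:mu}
\mu_X=-\frac{v\sin\beta\,(2p-1)}{2p(1-p)\,n^5}+O(n^{-6}),\qquad
\mu_Y=O(n^{-6}),\qquad
\mu_Z=\frac{p-p_0}{2p(1-p)\,n}+O(n^{-3}).
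\end{equation}

We also need $g_2=\bra{t_1t_1t_0\cdots t_0}G\ket{\mathbf t}$. The last term of Eq.~\eqref{eq:eff} contributes $O(n^{-3})$. Averaging the first two terms over qubits $3,\dots,n$ gives a combination of $I$, $P_1$, $P_2$, and $P_1P_2$, and only $P_1P_2$ contributes to $g_2$. Its coefficient is $-\lambda$, where
\[
\lambda=\mathbb E\Bigl[\frac{p_0}{(1+N')(2+N')}+\frac{1-p_0}{(n-1-N')(n-N')}\Bigr]\ge\frac1{n^2}
\]
and $N'$ is binomial with parameters $(n-2,p)$. Since $\bra{t_1}P\ket{t_0}=\frac12\ee^{-\ii\tau}\sin\vartheta$, we obtain
\begin{equation}\label{eq:g2}
g_2=-\tfrac14\lambda\sin^2\vartheta\,\bigl(\ee^{-2\ii\tau}+o(1)\bigr).
\end{equation}

\subsection{Choice of Parameters}

Let $\Xi=\Tr_{2,\dots,n}(G\Phi)$, with entries $\Xi_{jk}=\bra{t_j}\Xi\ket{t_k}$. Equations~\eqref{eq:Phi} and~\eqref{eq:g2} give
\begin{align}
\Xi&=M\proj{t_0}+O(n^3\delta),\label{eq:Xi}\\
\Xi_{11}&=-\ii\eta v^2(n-1)g_2+O(\delta)
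=\tfrac14\eta v^2(n-1)\lambda\sin^2\vartheta\,\bigl(\sin2\tau+\ii\cos2\tau+o(1)\bigr).\label{eq:Xi11}
\end{align}
The last step uses $\eta(n-1)\lambda\ge(n-1)\delta$.

The trace of $\Xi$ is real, so $\Xi-\Xi^\dagger=\ii\,\xi\cdot\Sigma$ for a real vector $\xi$. This vector satisfies $\xi\cdot m=-2\,\mathrm{Im}\,\Xi_{11}$, and Eq.~\eqref{eq:Xi} gives $\xi=\mu\times m+\negl$. For large $n$, Eqs.~\eqref{eq:amp}, \eqref{eq:mu}, and~\eqref{eq:Xi11} give the following signs on the faces of the box:
\begin{itemize}
\item $\xi_Y=\mu_Zm_X-\mu_Xm_Z+\negl$ has sign $\pm$ on the faces $\vartheta=\pi-\beta\pm d$;
\item $\xi_Z=\mu_Xm_Y-\mu_Ym_X+\negl$ has sign $\mp$ on the faces $\alpha=\pm d$;
\item $\mathrm{Im}\,\Xi_{11}$ has sign $\pm$ on the faces $\tau=-\frac\pi4\pm d$;
\item if $v=1$, the real and imaginary parts of $\mathcal A/(\ii\delta)$ have sign $\pm$ on the faces $\mathrm{Re}\,\zeta=\pm6$ and $\mathrm{Im}\,\zeta=\pm6$, respectively.
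\end{itemize}
The Poincar\'e--Miranda theorem~\cite{Kulpa} states that a continuous map from a $k$-dimensional box to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component has opposite signs on the $j$th pair of faces. We choose such a zero.

At this point, $\mathcal A=0$ if $v=1$. Since $m_X>0$, we also have $\xi=0$, so $\Xi$ is Hermitian. Then $\mu\times m=\negl$, which means that $\mu=(\mu\cdot m)m+\negl$. Comparing $X$ components in this identity, and using Eqs.~\eqref{eq:mu} and~\eqref{eq:Xi11}, we find a constant $c>0$ with
\begin{equation}\label{eq:gaps}
\bra{t_1}M\ket{t_1}-\bra{t_0}M\ket{t_0}=-2\mu\cdot m\ge cn^{-5},\qquad\Xi_{11}\le-cn\delta .
\end{equation}

\subsection{Stability Against All Channels}

We use $\Xi$ as a dual certificate, a standard device in channel optimization~\cite{CGW}. For $2\times2$ matrices $K,K'$ acting on qubit 1, define
\[
q(K,K')=\Tr(GK'\Phi K^\dagger)-\Tr(K'\Xi K^\dagger).
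\]
This form is Hermitian because $\Xi$ is, and $q(K,I)=0$ for all $K$ by the definition of $\Xi$. We claim that it is positive semidefinite.

Subtracting a multiple of $I$, we may take $K=zK_0+K_1$, where $z\in\mathbb C$, $K_0=\ket{t_1}\bra{t_0}$, and $K_1=\ket e\bra{t_1}$ for some vector $e$. By Eqs.~\eqref{eq:Phi}, \eqref{eq:Xi}, and~\eqref{eq:gaps}, and because $G\ge0$,
\[
q(K_0,K_0)\ge cn^{-5}-O(n^3\delta),\qquad q(K_1,K_1)\ge-\Xi_{11}\|e\|^2\ge cn\delta\|e\|^2 .
\]
Moreover, $K_1\ket{\mathbf t}=0$ and $\Xi_{10}=\overline{\Xi_{01}}=O(n^3\delta)$, so $|q(K_0,K_1)|=O(n^3\delta)\|e\|$. Since $n^6\delta^2=o(n^{-4}\delta)$, we have $|q(K_0,K_1)|^2\le q(K_0,K_0)\,q(K_1,K_1)$ for large $n$. This proves the claim.

Every deviation of player 1 consists of $U$ followed by some channel, with Kraus operators $A_k$. Its loss is
\[
\sum_k\Tr(GA_k\Phi A_k^\dagger)\ge\sum_k\Tr(A_k\Xi A_k^\dagger)=\Tr\Xi=\Tr(G\Phi).
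\]
So $(U,\dots,U)$ is a Nash equilibrium. Its failure probability is negligible, and zero if $v=1$. The two-parameter statement follows from Sec.~\ref{sec:qgame}. This proves Theorem~\ref{thm:main}(a).\hfill$\square$

\section{Lower Bound on Entanglement}\label{sec:lower}

Let $J$ be $(\frac\pi2,2^{-rn})$-weak, and let $(\Lambda_i)$ be an equilibrium. Take $J_0$ from Lemma~\ref{lem:product}. Then $\ket\psi$ is negligibly close to the product state $J_0\ket{0^n}=\bigotimes_i\ket{\psi_i}$. The state returned to the referee is therefore negligibly close to
\[
\rho=\bigotimes_i\rho_i,\qquad\rho_i=\cN\circ\Lambda_i\circ\cN(\proj{\psi_i}).
\]
The same holds after a deviation by player $i$, with only $\rho_i$ changed. Let $a_i$ and $s_i$ be the tilt and transverse length of $\rho_i$, and put
\[
\kappa_i=\Tr(\rho_{-i}K_{i,+}^\dagger K_{i,-}).
\]

\begin{proposition}\label{prop:lower}
Fix $v\in(0,1]$, $\kappa\in[0,1]$, $r>D(v\sqrt{1-\kappa^2})$, and an integer $n_0$. If $|\kappa_i|\ge\kappa$ for all but at most $n_0$ players, then the conclusions of Theorem~\ref{thm:main}(b) hold.
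\end{proposition}

By Eq.~\eqref{eq:strength}, Theorem~\ref{thm:main}(b) is the case $\kappa=\cos\gamma$, $n_0=0$. To prove the proposition, we show that rational players cannot tilt very far, and then that the gate acts locally on states of such limited tilt.

\subsection{Bound on the Equilibrium Tilts}

We claim that there is a constant $r'<r$ such that, for large $n$,
\begin{equation}\label{eq:tilts}
\frac1n\sum_iD(a_i)\le r' .
\end{equation}
Since $\rho_i$ is an output of $\cN$, we have $a_i^2\le v^2(1-s_i^2)$. By Lemma~\ref{lem:concave}, the left side of Eq.~\eqref{eq:tilts} is at most $\phi(\bar s)$, where $\bar s=\frac1n\sum_is_i$. If $\kappa=0$, take $r'=\phi(0)$. Otherwise, fix $0<s_*<s'<\kappa$ with $r':=\phi(s_*)<r$. The claim holds if $\bar s\ge s_*$. We may therefore assume that $\bar s<s_*$, and we show that the left side of Eq.~\eqref{eq:tilts} is then $o(1)$. This suffices because $r'>0$.

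Fix a player with $|\kappa_i|\ge\kappa$. Define the rescaled loss matrix $M_i=\mu_0I+\mu\cdot\Sigma$ by
\[
\Tr(M_i\sigma)=n\Tr[L_iJ^\dagger(\sigma\otimes\rho_{-i})J]
\]
for all states $\sigma$ of qubit $i$. By Lemma~\ref{lem:tail}, $|T|\le s'n$ except with negligible probability, whatever $\sigma$ is. On that event, $n\ell_i(x)=2x_i/(1-T/n)$.

Let $g(t)=1/(1-t)$ on $[-s',s']$, and extend $g$ continuously by constants on either side. This function is Lipschitz, so $g_i:=g((T-Z_i)/n)$ is within $O(1/n)$ of $g(T/n)$ in norm. We may thus replace $nL_i$ by $2P_i\otimes g_i$, which gives
\begin{equation}\label{eq:entries}
\bra jM_i\ket k=jk\,\Tr(\rho_{-i}K_{i,j}^\dagger\,g_i\,K_{i,k})+o(1),\qquad j,k\in\{\pm1\}.
\end{equation}
The diagonal entries show that
\begin{equation}\label{eq:muX}
\mu_X=\partial_i\,g(T/n)+o(1)=O(1).
\end{equation}
For the off-diagonal entry, note that $\|(1-s'^2)g_i-I\|\le s'$. Hence, for large $n$,
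\begin{equation}\label{eq:transverse}
(\mu_Y^2+\mu_Z^2)^{1/2}=|\bra+M_i\ket-|\ge\frac{|\kappa_i|-s'}{1-s'^2}-o(1)\ge c:=\frac{\kappa-s'}2 .
\end{equation}

Player $i$ may discard the qubit and send a state with any Bloch vector $m$. Up to a negligible error, the rescaled loss is then $\mu_0+w\cdot m$, where $w=(v\mu_X,v\mu_Y,\mu_Z)$. By Eq.~\eqref{eq:transverse}, $|w|^2\ge v^2(\mu_X^2+c^2)$.

Now let $m$ be the Bloch vector of $\Lambda_i\circ\cN(\proj{\psi_i})$. The equilibrium condition gives $w\cdot m\le-|w|+\negl$. Therefore
\[
\Bigl|m+\frac w{|w|}\Bigr|^2\le2+\frac{2\,w\cdot m}{|w|}=\negl .
\]
Since $a_i=vm_X$, it follows that $a_i^2\le\mu_X^2/(\mu_X^2+c^2)+\negl$. Rearranging and using Eq.~\eqref{eq:muX},
\[
c^2a_i^2\le(1-a_i^2)\bigl(\partial_i\,g(T/n)\bigr)^2+o(1).
\]
This holds for all but $n_0$ players. Averaging and applying Lemma~\ref{lem:influence} gives $\frac1n\sum_ia_i^2=o(1)$. Since $D(a)\le a^2$, Eq.~\eqref{eq:tilts} follows.

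\subsection{Reduction to the Classical Game}

Let $\nu(y)=\bra y\rho\ket y=2^{-n}\prod_j(1+a_jy_j)$, and fix $r''\in(r',r)$. Under $\nu$, the variables $\log_2(1+a_jy_j)$ are independent and at most $1$. They have means $D(a_j)$ and uniformly bounded second moments. Since $\ee^z\le1+z+z^2$ for $z\le1$, the moment generating function of their sum at $\lambda\in(0,1]$ is at most $\exp(\lambda r'n+O(\lambda^2n))$. Markov's inequality with a small fixed $\lambda$ shows that the event $2^n\nu(y)>2^{r''n}$ has negligible probability. By Lemma~\ref{lem:product},
\begin{equation}
\bigl\|(J^\dagger-J_0^\dagger)\sqrt\rho\bigr\|_2^2=\sum_y\nu(y)|J(y)-J_0(y)|^2\le\negl+2^{(r''-1)n}\cdot2\cdot2^{(1-r)n}=\negl .
\end{equation}
So $J^\dagger\rho J$ is negligibly close to $J_0^\dagger\rho J_0$ in trace norm. A unilateral deviation changes $\sum_jD(a_j)$ by at most $1$, so the same conclusion holds after any such deviation.

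Up to negligible errors, the profile $(\Lambda_i)$ thus has the same outcome distribution under $J_0$ as under $J$, and it remains an equilibrium. Under $J_0$, the outcome bits are independent, and the law of bit $i$ depends only on $\Lambda_i$.

Finally, classical moves yield their intended outcome under $J$ with probability $\bra\psi(\cN\circ\cN)^{\otimes n}(\proj\psi)\ket\psi\ge1-2^{-rn}$. Replacing $\ket\psi$ by $J_0\ket{0^n}$ changes this probability negligibly. Under $J_0$, each player can therefore set their own bit to either value, with negligible error. The laws of the bits thus form a classical mixed profile in which every deviation gains at most a negligible amount. Lemma~\ref{lem:classical} completes the proof of Proposition~\ref{prop:lower}.\hfill$\square$

\section{Unrestricted and Very Weak Gates}\label{sec:ends}

\subsection{The Sharp Constant}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
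(a) Here $\langle0^n|\psi\rangle=1-2^{1-n}$, so $E\le4\cdot2^{-n}$. Let each player replace their qubit by $\ket+$ with probability $2^{-1/(n-1)}$, and by $\ket-$ otherwise. With probability $\frac12$, all opponents of player $i$ send $\ket+$, and the gate acts on qubit $i$ as $-X$. Otherwise it acts as $I$. The opponents' outcome bits are uniform and independent of what they sent. Hence the outcome is uniform on $\{0,1\}^n$ whatever player $i$ does. The profile is an equilibrium, with failure probability $2^{-n}$.

(b) We use the notation of Sec.~\ref{sec:lower}. It suffices to find a constant $\kappa>0$ such that $|\kappa_i|\ge\kappa$ for all but boundedly many players. Proposition~\ref{prop:lower} then applies with any $r$ between $D(\sqrt{1-\kappa^2})$ and $1$.

Let $f(y)=J(y)\overline{J_0(y)}$, and fix a positive $C'\in(C,4)$. By Lemma~\ref{lem:product}, $\sum_y|f(y)-1|^2\le C'$ for large $n$. Since $J_0$ is a product,
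\begin{equation}\label{eq:kappa}
|\kappa_i|=\Bigl|\sum_{y_{-i}}\nu(y_{-i})\,f(+,y_{-i})\,\overline{f(-,y_{-i})}\Bigr|,
\end{equation}
where $\nu(y_{-i})$ is the marginal of $\nu$.

Let $-\theta_1\le0\le\theta_2$ be the extreme arguments, in $(-\pi,\pi]$, among $1$ and the values of $f$. Then $(2-2\cos\theta_1)+(2-2\cos\theta_2)\le C'$, and so
\[
\cos\frac{\theta_1+\theta_2}2\ge\frac{\cos\theta_1+\cos\theta_2}2\ge1-\frac{C'}4=:2\kappa .
\]
Every convex combination of $1$ and values of $f$ therefore has modulus at least $2\kappa$.

Put $\epsilon=\kappa/4$ and $\mathcal B=\{y:|f(y)-1|>\epsilon\}$, so that $|\mathcal B|\le4/\epsilon^2$. Fix an integer $k$ with $2^k\ge4/\epsilon^3$. Call $i$ exceptional if two points of $\mathcal B$ within Hamming distance $k$ differ in coordinate $i$. At most $k|\mathcal B|^2$ players are exceptional. Let $i$ be any other player.

Setting $f=1$ outside $\mathcal B$ changes the sum in Eq.~\eqref{eq:kappa} by at most $2\epsilon$. No edge in direction $i$ has both ends in $\mathcal B$. The new sum is thus a convex combination of $1$ and two groups of terms: $f(y)$ for $y\in\mathcal B$ with $y_i=+1$, and $\overline{f(y')}$ for $y'\in\mathcal B$ with $y'_i=-1$.

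Any such $y$ and $y'$ differ in at least $k$ other coordinates, so $\nu(y_{-i})\nu(y'_{-i})\le4^{-k}$. One of the two groups therefore has total weight at most $|\mathcal B|2^{-k}\le\epsilon$. Replacing its values by $1$ changes the sum by at most $2\epsilon$ and leaves a number of modulus at least $2\kappa$. Hence $|\kappa_i|\ge2\kappa-4\epsilon=\kappa$.
\end{proof}

\subsection{Lower Bound on the Strength}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Suppose that $\gamma=\gamma(J)\le1/(10\sqrt n)$. Then $\gamma\le u/7$, where $u=1/\sqrt{2n}\le\frac12$. Fix a player $i$. By Eq.~\eqref{eq:strength}, the convex hull of the eigenvalues of $K_{i,+}^\dagger K_{i,-}$ has distance at least $\cos\gamma$ from $0$. These eigenvalues therefore lie in an arc of length $2\gamma$. So we can write
\[
J(\pm,y_{-i})=J'(y_{-i})\,\ee^{\pm\ii(\chi+b(y_{-i}))},\qquad|b|\le\gamma/2,
\]
for some constant $\chi$.

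Replace $J$ by $\ee^{\ii\chi X_i}\otimes J'$ at both ends of the circuit. For any strategies, this moves the purified final state by at most $\gamma$. The square root of any probability then changes by at most $\gamma$, and the square root of any expected loss by at most $\sqrt2\gamma$.

In the modified circuit, bit $i$ is independent of the others. Let $p$ be the probability that it equals $1$, and let $Q$ be the probability that all other bits are $0$. Abstaining has loss $2Q$ in the modified circuit and at least $1/n$ in the original one. Hence $\sqrt Q\ge u-\gamma\ge6u/7$. The original profile never fails, so $\sqrt{(1-p)Q}\le\gamma$. This gives $\sqrt{1-p}\le\frac16$ and $\sqrt{pQ}\ge\sqrt Q-\gamma\ge5u/7$.

Returning to the original circuit, we have for every $i$
\[
\sqrt{\Pr[x_i=0]}\le\frac16+\frac1{14}=\frac5{21},\qquad\sqrt{\Pr[\text{only $i$ volunteers}]}\ge\frac{4u}7 .
\]
Summing the second bound over $i\ne1$ gives $\Pr[x_1=0]\ge\frac{16}{49}\cdot\frac{n-1}{2n}\ge\bigl(\frac6{21}\bigr)^2$, which contradicts the first bound.
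\end{proof}

\section{Conclusion}\label{sec:concl}

For EWL gates of strength at most a fixed $\gamma>0$ that reproduce the classical game under dephasing of visibility $v$, a fair and asymptotically efficient equilibrium of the Volunteer's Dilemma requires entanglement $2^{-nD(v\sin\gamma)+o(n)}$, and this amount suffices. Without noise or a bound on the strength, the threshold is $(4+o(1))2^{-n}$. The players can thus gain the full quantum advantage from an almost unentangled state, because their own incentives lead them to the rare inputs on which the referee's gate acts collectively.

The gates in Theorem~\ref{thm:main}(a) are finely tuned, and we have not estimated how large $n$ must be. We also do not claim that the efficient equilibrium is unique. Explicit constructions for small groups, and the exponents of other social dilemmas, remain to be found.

\appendix
\section{Proofs of the Lemmas}

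\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\varphi$ be a closest product state, with $\langle\varphi|\psi\rangle\ge0$. Then $\|\psi-\varphi\|^2=2-2\sqrt{1-E}=(1+o(1))E$. We can write $\langle y|\varphi\rangle=2^{-n/2}\varrho(y)J_0(y)$, where $J_0$ is a product of one-qubit phases and $\varrho(y)=\prod_j(1+y_j\bra\varphi X_j\ket\varphi)^{1/2}$. Since $\bra\psi X_j\ket\psi=0$, we have $|\bra\varphi X_j\ket\varphi|\le2\sqrt E$. Hence $\varrho\ge1-o(1)$ uniformly in $y$. The claim follows from
\[
2^n\|\psi-\varphi\|^2=\sum_y|J(y)-\varrho(y)J_0(y)|^2=\sum_y\bigl[(1-\varrho(y))^2+\varrho(y)|J(y)-J_0(y)|^2\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
In the $X$ basis, $\ee^{\lambda Z}$ has diagonal entries $\cosh\lambda$ and off-diagonal entries $\sinh\lambda$, and the off-diagonal entries of $\rho_j$ have modulus $s_j/2$. Conjugation by $J$ changes only the phases of matrix entries. Taking absolute values term by term,
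\[
\Tr(\ee^{\lambda T}J^\dagger\rho J)\le\prod_j(\cosh\lambda+s_j\sinh|\lambda|)\le\exp\Bigl(|\lambda|\sum_js_j+\frac{n\lambda^2}2\Bigr).
\]
The last step is Hoeffding's lemma for a $\pm1$ variable of mean $s_j$. Now apply Markov's inequality with $\lambda=\pm c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
On Hermitian operators, define the seminorm $\|O\|_*=[\frac1n\sum_i(1-a_i^2)(\partial_iO)^2]^{1/2}$. It satisfies $\|O\|_*\le\|O\|$, because $|\partial_iO|\le\|O\|$.

Let $Z_A=\prod_{j\in A}Z_j$. The operator $JZ_AJ^\dagger$ commutes with $X_j$ for $j\notin A$. It therefore equals $\sum_yO_y\otimes\proj y$, where $y$ ranges over sign strings outside $A$ and $\|O_y\|\le1$. Let $f(y)=\Tr(O_y\bigotimes_{j\in A}\rho_j)\in[-1,1]$, and give the $y_j$ independent laws with means $a_j$. For $i\notin A$,
\[
\mathrm{Cov}(f,y_i)=(1-a_i^2)\,\partial_iZ_A,\qquad\mathrm{Var}(y_i)=1-a_i^2 .
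\]
Bessel's inequality gives $\sum_{i\notin A}(1-a_i^2)(\partial_iZ_A)^2\le1$. Hence $\|Z_A\|_*^2\le(|A|+1)/n$.

The operator $(T/n)^k$ is a convex combination of operators $Z_A$ with $|A|\le k$. So $\|\cdot\|_*$ is $O(n^{-1/2})$ on any fixed polynomial in $T/n$. Uniform approximation of $g$ by polynomials finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
The case $v=1$ is the convexity of the entanglement of formation as a function of the concurrence~\cite{Wootters}. In general, put $s=1/\cosh z$ with $z>0$. Since $D'(a)=\artanh(a)/\ln2$,
\[
-\phi'(s)=\frac v{\ln2}\,\frac{\artanh(v\tanh z)}{\sinh z}>0 .
\]
The numerator vanishes at $0$ and is concave, since its derivative is $v/(1+(1-v^2)\sinh^2z)$. The denominator vanishes at $0$ and is convex. The ratio therefore decreases in $z$, so $-\phi'$ increases in $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
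Let $p_j$ be the volunteering probabilities. If all of them are at most $n^{-2}$, every payoff is $o(1)$. Otherwise, choose $i$ with $p_i>n^{-2}$. For this player, abstaining has loss $2Q$ and volunteering has loss $V$, where
\[
Q=\prod_{j\ne i}(1-p_j),\qquad V=\int_0^1\prod_{j\ne i}(1-p_jz)\,dz\ge\frac1n .
\]
The gain from abstaining is $p_i(V-2Q)$, so $V\le2Q+\negl$. Thus the player's loss is at least $V-\negl$, and $V\le(2+o(1))Q$.

Write $Q=\ee^{-t}$. Since $1-p_jz\ge(1-p_j)^z$ for $z\in(0,1]$, we have $V\ge(1-\ee^{-t})/t$, read as $1$ when $t=0$. Hence $(\ee^t-1)/t\le2+o(1)$, which gives $t\le\omega+o(1)$. Therefore $V\ge(1-\ee^{-\omega})/\omega-o(1)=2\ee^{-\omega}-o(1)$.
\end{proof}

\end{document}
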